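\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{url,hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\etal}{{\it et al.}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{Simpler Sublinear-time Moment Estimation using Capture--Recapture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the moment $S_t=\sum_{a\in A}w(a)^t$ of a set of $n$ weighted elements from samples drawn in proportion to weight. Bhattacharya and Pradhan proved that, for every $t>1$, relative error $\eps$ and failure probability $\delta$ can be achieved with $O((\sqrt n/\eps+n^{1-1/t}/\eps^2)\ln 1/\delta)$ samples. We give a half-page proof of this theorem, with a slightly better dependence on $\delta$. The algorithm evaluates one formula on two batches of samples, and the analysis is three applications of one Chernoff bound. It needs no external sum estimator, no variance computation and no median trick.

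The lower bound stated alongside this theorem is false in general, as Fan and Shin have shown. In a separate part we prove a replacement that is tight in all three parameters. For fixed $t\geq2$, small $\eps$ and $\delta$, and $n\geq \ln(1/\delta)/\eps^2$, the sample complexity is
$\Theta\big(n^{1-1/t}\big((\ln(1/\delta)/\eps^2)^{1/t}+\ln(1/\delta)/\eps^{1/t}\big)\big)$.
\end{abstract}

\section{Introduction}

Consider a set $A$ of $n$ elements with unknown weights $w:A\to[0,\infty)$ and total weight $W>0$. The {\it moment estimation} problem asks for an approximation of $S_t=\sum_{a\in A}w(a)^t$. An algorithm knows $n$ and sees the input only through {\it proportional samples}. Each sample is an independent element $a$, drawn with probability $p(a)=w(a)/W$ and returned together with its weight. As in \cite{BT,BP}, the algorithm can tell whether two samples are the same element. Its cost is the number of samples it draws in the worst case.

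\begin{defn}
An $(\eps,\delta)$-estimate of $S_t$ is an output that, on every input, lies in the interval $(1\pm\eps)S_t=[(1-\eps)S_t,(1+\eps)S_t]$ with probability at least $1-\delta$.
\end{defn}

Bhattacharya and Pradhan \cite[Theorem 1.1]{BP} showed that, for all $t>1$, such an estimate can be computed from
\begin{equation}\label{eq:bp}
O\Big(\Big(\frac{\sqrt n}{\eps}+\frac{n^{1-1/t}}{\eps^2}\Big)\ln\frac2\delta\Big)
\end{equation}
samples.\footnote{We write $\ln(2/\delta)$, as their algorithm does, so that the bound remains meaningful when $\delta$ is close to $1$.} Their proof rests on the sum estimation theorem of Beretta and T\v{e}tek \cite{BT}. Our main purpose is to give a short proof from first principles.

\subsection{Our contributions}

\subsubsection{A simple proof of the upper bound}

\begin{thm}\label{thm:main}
For all real $t>1$ and all $\eps,\delta\in(0,1)$, an $(\eps,\delta)$-estimate of $S_t$ can be computed from
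$$O\Big(\frac{\sqrt{n\ln(2/\delta)}}{\eps}+\frac{n^{1-1/t}\ln(2/\delta)}{\eps^2}\Big)$$
proportional samples. The hidden constant is absolute.
\end{thm}

This implies \eqref{eq:bp} over its whole range of parameters. The entire proof is in Section \ref{sec:upper}.

\paragraph*{Comparison with known proofs}
\begin{itemize}
\item {\bf The original proof.} It has two stages. The first, taken from \cite{BT}, estimates $W$ from weighted collisions. It computes the means, variances and covariances of the collision variables, applies Chebyshev's inequality and takes a median. The second stage inserts this estimate into an estimator of $S_t$. It bounds the resulting bias, bounds a second moment using two norm inequalities, applies Chebyshev's inequality again and takes another median. We keep just two of these tools: one norm inequality, and the Chernoff bound that lies behind the medians.

\item {\bf Later algorithms.} Bhattacharya, Mondal and Pradhan \cite{BMP} and Fan and Shin \cite{FS} estimate $W$ by capture--recapture, as we do. They seek guarantees that adapt to the instance, and their arguments are accordingly longer. The first paper uses a norm estimate, a heavy-hitter test and variance bounds. The second uses a doubling search and a further stage of sampling until enough hits occur, and treats fixed integers $t\geq 2$. Both reach failure probability $\delta$ through medians.
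\end{itemize}

\subsubsection{The matching lower bound}

Theorem 1.2 of \cite{BP} states a lower bound of $\Omega(n^{1-1/t}\ln(1/\delta)/\eps^2)$, which would make \eqref{eq:bp} optimal for $t\geq2$. We do not reprove that statement, because it is false: Fan and Shin \cite{FS} showed that it does not hold over the stated range of parameters. Indeed, the number $n_2$ of heavy elements in the hard instance of \cite{BP} lies strictly between $0$ and $1$. We prove the following in its place. Let
$$B=n^{1-1/t}\left(\Big(\frac{\ln 1/\delta}{\eps^2}\Big)^{1/t}+\frac{\ln1/\delta}{\eps^{1/t}}\right).$$

\begin{thm}\label{thm:tight}
Let $0<\eps\leq1/16$, $0<\delta\leq1/3$ and $n\geq\ln(1/\delta)/\eps^2$. For $t>1$, an $(\eps,\delta)$-estimate of $S_t$ requires $\Omega(B)$ proportional samples. For $t\geq2$, it can be computed from $O(tB)$ proportional samples.
\end{thm}

For constant $\eps$, this agrees with the bound claimed in \cite{BP}. For $t=2$ and $\delta=1/3$, it gives $\Theta(\sqrt n/\eps)$ in place of the claimed $\Theta(\sqrt n/\eps^2)$. The rate $\eps^{-2/t}$ is due to Fan and Shin, for integer $t$ and constant $\delta$. Theorem \ref{thm:tight} adds real $t$ and the optimal dependence on $\delta$. It is proved in Sections \ref{sec:lower} and \ref{sec:tight}, neither of which is needed for Theorem \ref{thm:main}.

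\subsection{Techniques}

Mark the elements seen in a first batch of samples, and call the marked set $H$. For a fresh sample $b$,
$$\EE[w(b)^{t-1}]=\frac{S_t}{W}\qquad\text{and}\qquad\Pr[b\in H]=\frac{w(H)}{W}.$$
We know $w(H)$ exactly, and $W$ cancels in the ratio. Both quantities are means of bounded variables, so the Chernoff bound applies to them directly, provided that $H$ has enough probability mass. This needs only one observation: until the mass of $H$ reaches $1/4$, each draw raises it by at least $1/(4n)$ with probability at least $1/2$.

As an estimator of $W$ alone, this method pays an additive $\ln(1/\delta)/\eps^2$ that the collision estimator of \cite{BT} avoids. The second term of \eqref{eq:bp} already covers that cost.

\subsection{Related Works}

Sum estimation from proportional samples was introduced by Motwani~\etal~\cite{MPX} and sharpened in \cite{BT}. Estimating a moment by averaging over size-biased samples goes back at least to Alon~\etal~\cite{AMS}, and Aliakbarpour~\etal~\cite{ABGPRY} used it to count stars.

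The estimate of $W$ implicit in our formula is not new. It is a weighted form of the classical Lincoln--Petersen estimator. George and McCulloch \cite{GM} used it for normalizing constants, and it appears in the present model in \cite{BMP,FS}. Comparing the progress of a process with a binomial variable is also standard, and \cite{FS} does so for a greedy matching. What we contribute in Section \ref{sec:upper} is the direct high-probability analysis of the whole moment estimator.

The second family of instances in Section \ref{sec:lower} is a weighted version of the star construction of \cite{FS}, and is analysed by a standard change of measure. Section \ref{sec:tight} sums exactly over the elements already seen and samples the remainder. This idea goes back to Des Raj \cite{Raj}; see \cite{CLS} for a recent use in sublinear algorithms.

\section{Preliminaries}

For a function $f$ on $A$ and a set $H\subseteq A$, write $f(H)=\sum_{a\in H}f(a)$. Throughout the paper,
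$$\eta=\eps/3,\qquad L=\ln(8/\delta),\qquad K=3L/\eta^2.$$

\begin{fact}[H\"older's inequality]\label{fact:holder}
For $t\geq1$, we have $W\leq n^{1-1/t}S_t^{1/t}$.
\end{fact}

\begin{lem}[Chernoff bound, see \cite{DP}]\label{lem:chernoff}
If $Z$ is a sum of independent $[0,1]$-valued random variables, then $\Pr[Z\notin(1\pm\eta)\EE[Z]]\leq2e^{-\eta^2\EE[Z]/3}$. In particular, this probability is at most $\delta/4$ whenever $\EE[Z]\geq K$.
\end{lem}

\section{Moment Estimation using Capture--Recapture}\label{sec:upper}

We prove Theorem \ref{thm:main} in the following explicit form.

\begin{thm}
For $t>1$ and $\eps,\delta\in(0,1)$, Algorithm \ref{alg:main} returns an $(\eps,\delta)$-estimate of $S_t$ from $2m$ proportional samples, where $m=\lceil4\sqrt{nK}+4Kn^{1-1/t}\rceil$.
\end{thm}

\begin{algorithm}[H]
\caption{Moment Estimation using Capture--Recapture}\label{alg:main}
\begin{algorithmic}[1]
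\State Draw $m$ samples and mark them. Let $H$ be the set of distinct marked elements.
\State Draw $m$ fresh samples $b_1,\ldots,b_m$. Let $R=|\{j:b_j\in H\}|$ and $T=\sum_{j=1}^m w(b_j)^{t-1}$.
\State \textbf{return} $w(H)\cdot T/R$, or $0$ if $R=0$.
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:R}
If $m\geq4\sqrt{nK}+4K$, then $R\in(1\pm\eta)\,m\,w(H)/W$ with probability at least $1-\delta/2$.
\end{claim}

\begin{proof}
Call $a$ {\it light} if $p(a)<1/(4n)$. The light elements have total mass less than $1/4$. Reveal the first batch one draw at a time. Call a draw {\it good} if it is neither light nor previously marked, or if the previously marked elements already have mass at least $1/4$. Whatever the earlier draws were, the next one is good with probability at least $1/2$. So the number of good draws stochastically dominates $\Bin(m,1/2)$. Since $m/2\geq K$, Lemma \ref{lem:chernoff} gives at least $m/4$ good draws, except with probability $\delta/4$.

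Suppose there are this many. Either $p(H)\geq1/4$, or every good draw added at least $1/(4n)$ to the marked mass. Hence
$$\EE[R\mid H]=m\,p(H)\geq\min\Big\{\frac m4,\frac{m^2}{16n}\Big\}\geq K.$$
Given $H$, the count $R$ is a sum of independent indicators, and Lemma \ref{lem:chernoff} finishes the proof.
\end{proof}

\begin{claim}\label{claim:T}
We have $T\in(1\pm\eta)\,mS_t/W$ with probability at least $1-\delta/4$.
\end{claim}

\begin{proof}
The mean of $T$ is $mS_t/W$. Since $w(a)^t\leq S_t$ for every $a$, the variable $T/S_t^{1-1/t}$ is a sum of independent $[0,1]$-valued terms. By Fact \ref{fact:holder}, its mean is $mS_t^{1/t}/W\geq m/n^{1-1/t}\geq K$. Apply Lemma \ref{lem:chernoff}.
\end{proof}

\paragraph{Correctness and sample complexity}
With probability at least $1-\delta$, the conclusions of both claims hold. Then $R>0$, the factor $m/W$ cancels, and $\eta=\eps/3\leq 1/3$ gives
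$$1-\eps\leq\frac{1-\eta}{1+\eta}\leq\frac{w(H)\,T/R}{S_t}\leq\frac{1+\eta}{1-\eta}\leq1+\eps.$$
Since $K=O(\ln(2/\delta)/\eps^2)$, the number $2m$ of samples is as stated in Theorem \ref{thm:main}. \qed

\section{Lower bound for Moment Estimation}\label{sec:lower}

\begin{thm}
Let $t>1$, $\eps\leq1/16$, $\delta\leq1/3$ and $n\geq\ln(1/\delta)/\eps^2$. If an algorithm computes an $(\eps,\delta)$-estimate of $S_t$ from at most $m$ proportional samples, then $m=\Omega(B)$.
\end{thm}

We may assume that the algorithm always draws exactly $m$ samples. Each of the next two claims gives one term of $B$. The first hides a single heavy element, and the second hides the number of heavy elements.

\begin{claim}
$m=\Omega(n^{1-1/t}\ln(1/\delta)/\eps^{1/t})$.
\end{claim}

\begin{proof}
Give weight $1$ to $n-1$ elements. The last element has weight $0$ in the first instance and $h=(4\eps(n-1))^{1/t}$ in the second. The moments differ by the factor $1+4\eps>(1+\eps)/(1-\eps)$, so no output is correct for both.

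In the second instance, the last element is never drawn with probability $(1+h/(n-1))^{-m}\geq e^{-mh/(n-1)}$. Given this event, the samples are distributed as in the first instance. Therefore $\delta\geq(1-\delta)e^{-mh/(n-1)}$. As $1-\delta\geq\sqrt\delta$, we get $m\geq\frac{n-1}{2h}\ln(1/\delta)$.
\end{proof}

\begin{claim}
$m=\Omega(n^{1-1/t}(\ln(1/\delta)/\eps^2)^{1/t})$.
\end{claim}

\begin{proof}
Let $\ell=\max\{\ln(1/\delta),64\}$. By taking the median of a constant number of runs, we may assume that the failure probability is at most $e^{-\ell}$. Put $k=\lceil\ell/(512\eps^2)\rceil$ and $h=(n/k)^{1/t}$. Then
$$k\leq n/8+1\leq n/2,\qquad \eps^2k\geq1/8,\qquad256\eps^2k\leq\ell/2+1.$$
It suffices to derive a contradiction from $m\leq n/(8h)=n^{1-1/t}k^{1/t}/8$.

Fix a set $C\subseteq A$ of size $k$. For $X\subseteq C$, let the weight $w_X$ equal $h$ on $X$, $0$ on $C\setminus X$, and $1$ elsewhere. Its moment is $n-k+|X|n/k\leq2n$, so a correct output determines $|X|$ to within $2\eps k$.

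Choose $X$ with probability proportional to $w_X(A)^m$. The joint probability of $X$ and a sample sequence $a_1,\ldots,a_m$ is then proportional to $\prod_jw_X(a_j)$. Thus, given the samples, $X$ is uniform among the subsets of $C$ that contain all sampled elements of $C$. If $u$ elements of $C$ were not sampled, then $|X|=k-u+Z$, where $Z$ is a sum of $u$ independent fair bits. The expected number of samples in $C$ is at most $mkh/(n-k)\leq k/4$. By Markov's inequality, $u\geq k/2$ with probability at least $1/2$.

Fix samples with $u\geq k/2$, and fix the algorithm's coins. The output is correct only if $Z$ lies in a certain interval of length $4\eps k$. That interval misses either the event $E=\{Z>u/2+2\eps k\}$ or its mirror image about $u/2$. So the algorithm fails with probability at least $P(E)$, where $P$ is the uniform law on $\{0,1\}^u$.

Let $Q$ be the law of $u$ independent bits of mean $1/2+8\eps$. Under $Q$, the sum $Z$ has mean at least $u/2+4\eps k$ and variance at most $k/4$. Chebyshev's inequality gives $Q(E)\geq1-1/(16\eps^2k)\geq1/2$. By the Cauchy--Schwarz inequality,
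$$\frac14\leq Q(E)^2\leq P(E)\sum_{z\in\{0,1\}^u}\frac{Q(z)^2}{P(z)}=P(E)(1+256\eps^2)^u\leq P(E)\,e^{\ell/2+1}.$$
The overall failure probability is therefore at least $e^{-\ell/2-1}/8>e^{-\ell}$, a contradiction.
\end{proof}

\section{Characterization of Sample Complexity for $t\geq2$}\label{sec:tight}

To match the lower bound, we count the contribution of the marked elements exactly. Run Algorithm \ref{alg:main} with
$$m=\lceil4\sqrt{nK}+4K+Mn^{1-1/t}\rceil,\qquad\text{where}\quad M=t(4L/\eta^2)^{1/t}+4L/\eta^{1/t},$$
and, when $R>0$, change its output to
$$\widehat S=\sum_{a\in H}w(a)^t+\frac{w(H)}R\sum_{j:\,b_j\notin H}w(b_j)^{t-1}.$$

\begin{thm}
For $t>1$ and $\eps,\delta\in(0,1)$, the output $\widehat S$ is an $(\eps,\delta)$-estimate of $S_t$. If $t\geq2$, $\delta\leq1/3$ and $n\geq\ln(1/\delta)/\eps^2$, then $m=O(tB)$.
\end{thm}

Elements of weight $0$ play no role, and we ignore them. Put $q(a)=w(a)^t/S_t$ and $x_a=m\,p(a)$. Then $q(A)=1$, and Fact \ref{fact:holder} gives
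\begin{equation}\label{eq:x}
x_a\geq Mq(a)^{1/t}.
\end{equation}
Define
$$F=\{a:q(a)\leq\eta\},\qquad D=\sum_{j:\,b_j\in F\setminus H}\frac{q(b_j)}{x_{b_j}}-q(F\setminus H).$$

\begin{claim}\label{claim:big}
We have $A\setminus F\subseteq H$ with probability at least $1-\delta/8$.
\end{claim}

\begin{proof}
At most $1/\eta$ elements lie outside $F$. By \eqref{eq:x}, each has $x_a\geq M\eta^{1/t}\geq t\eta^{-1/t}+L\geq\ln(1/\eta)+L$. It therefore stays unmarked with probability at most $e^{-x_a}\leq\eta\delta/8$.
\end{proof}

\begin{claim}\label{claim:small}
We have $|D|\leq\eta$ with probability at least $1-\delta/4$.
\end{claim}

\begin{proof}
Let $\lambda=\pm2L/\eta$ and $y_a=\lambda q(a)/x_a$. For $a\in F$, inequality \eqref{eq:x} gives $|y_a|\leq2L/(M\eta^{1/t})\leq1/2$. Hence $e^{y_a}-1-y_a\leq y_a^2$, and
$$\EE[e^{\lambda D}\mid H]=\Big(1+\sum_{a\in F\setminus H}p(a)(e^{y_a}-1)\Big)^m\prod_{a\in F\setminus H}e^{-x_ay_a}\leq\prod_{a\in F\setminus H}e^{x_ay_a^2}.$$
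With $c_a=e^{x_ay_a^2}-1\geq0$, the last product equals $\sum_{J\subseteq F\setminus H}\prod_{a\in J}c_a$. A fixed set $J$ is disjoint from $H$ with probability $(1-p(J))^m\leq\prod_{a\in J}e^{-x_a}$. Averaging over $H$ gives
$$\EE[e^{\lambda D}]\leq\prod_{a\in F}(1+c_ae^{-x_a})\leq\exp\Big(\sum_{a\in F}c_ae^{-x_a}\Big).$$
Now use, in this order, $e^z-1\leq ze^z$, inequality \eqref{eq:x}, the bound $\sup_{x>0}x^{t-1}e^{-x/2}=(2(t-1)/e)^{t-1}\leq t^t$, and the choice of $M$:
$$c_ae^{-x_a}\leq\frac{\lambda^2q(a)^2}{x_a}e^{-x_a/2}\leq\frac{\lambda^2q(a)}{M^t}x_a^{t-1}e^{-x_a/2}\leq\lambda^2q(a)\Big(\frac tM\Big)^t\leq L\,q(a).$$
Thus $\EE[e^{\lambda D}]\leq e^L$ for both signs of $\lambda$. By Markov's inequality, $\Pr[|D|>\eta]\leq2e^{L-2L}=\delta/4$.
\end{proof}

\paragraph{Correctness and sample complexity}
With probability at least $1-\delta$, the conclusions of Claims \ref{claim:R}, \ref{claim:big} and \ref{claim:small} all hold. Then $\gamma=m\,p(H)/R$ lies between $1/(1+\eta)$ and $1/(1-\eta)$, and $\widehat S/S_t=q(H)+\gamma\,(q(A\setminus H)+D)$. Therefore
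$$|\widehat S/S_t-1|\leq|\gamma-1|+\gamma|D|\leq\frac{2\eta}{1-\eta}\leq\eps.$$
Finally, let $\kappa=\ln(1/\delta)/\eps^2$. For $\delta\leq1/3$ we have $K=O(\kappa)$ and $Mn^{1-1/t}=O(tB)$. For $t\geq2$ and $\kappa\leq n$ we also have $\kappa\leq\sqrt{n\kappa}\leq n(\kappa/n)^{1/t}\leq B$. Hence $m=O(tB)$, which completes the proof of Theorem \ref{thm:tight}. \qed

\section{Conclusion}

The moment estimation theorem for $t>1$ follows from H\"older's inequality and three Chernoff bounds. With one change to its output, the same two-batch algorithm is optimal in $n$, $\eps$ and $\delta$ for every fixed $t\geq2$, in the range of Theorem \ref{thm:tight}. We have not treated $t<1$, where $w(a)^{t-1}$ is unbounded and the proof of Claim \ref{claim:T} does not apply. Nor have we determined the optimal dependence on $\delta$ when $n<\ln(1/\delta)/\eps^2$.

\end{document}
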